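# A SHORT PROOF OF THE CONVERGENCE CRITERION FOR THE KING–WERNER METHOD UNDER THE RADIUS LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Li and Hou gave a convergence criterion and a convergence ball for the King–Werner method in Banach spaces. They assume that the normalized second derivative is bounded by $L(0)$ at the center and satisfies the radius Lipschitz condition with $L$-average, where $L$ is positive, increasing and convex. We give short, self-contained proofs of both theorems. The operator and its majorizing function are treated as one map on an ordered space, and the criterion follows by propagating one inequality. The convergence ball follows from a first-derivative estimate, which yields a radius at least as large as theirs.

## 1. INTRODUCTION

Consider the equation $f(x)=0$, where $f$ maps a subset of a Banach space $E$ into a Banach space $F$, both real or both complex. The method of King [7] and Werner [14] starts from $x_0=y_0=z_0$ and computes

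$$
(1.1)\qquad
\begin{aligned}
x_{n+1}&=x_n-f'(y_n)^{-1}f(x_n),\\
z_{n+1}&=x_{n+1}-f'(y_n)^{-1}f(x_{n+1}),\qquad n=0,1,\dots,\\
y_{n+1}&=(x_{n+1}+z_{n+1})/2 .
\end{aligned}
$$

Each step needs one new value of $f$ and one of $f'$, and the order at a regular zero of a smooth operator is $1+\sqrt2$.

Convergence criteria for (1.1) were obtained by Han and Wang [5] under a condition of Smale type, and by Wang, Li and Lai [13] for a Lipschitz second derivative; see also [2, 6]. Ye, Li and Hou [15, Theorem 3.1] unified the results of [5] and [13] by means of the radius Lipschitz condition with $L$-average. Under the corresponding hypotheses at a solution, they also found a convergence ball [15, Theorem 4.1].

The proof of the criterion in [15] begins with an induction for three scalar sequences. A second induction compares these with the iterates. It uses a quoted three-term integral representation of $f(x_{n+1})$, estimates each term, and reassembles the bounds into a value of the majorizing function. A further estimate controls the difference of two consecutive inverses.

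The present proof needs no separate induction for the scalar sequences, no representation of the residual, and no comparison of inverses. We apply (1.1) to the pair formed by $f$ and its majorizing function, on the space $E\times\mathbb R$ ordered by the cone $\|x\|\le t$. The hypotheses say that the second derivative of this pair is positive and increasing. Consequently the midpoint rule underestimates its increments, and this fact drives a single short induction.

The tools have earlier sources. The majorizing function and the constant $b$ below are due to Wang [11], and the last coordinates of our iterates are the majorizing sequences of [15]. The order is the Bishop–Phelps order used by Ekeland [3]. For Newton's method, Meyer [8] coupled an operator with its majorant through a cone in a product space (see also [1]), and monotone convergence in ordered spaces is classical [9, 10]. Organizing a majorant proof around a condition preserved by one step follows Ferreira and Svaiter [4]. The midpoint estimate is an ordered form of the Hermite–Hadamard inequality. Our contribution is to combine these ideas for (1.1) through the invariant (3.1). No result of these papers is used in the proofs.

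Section 2 sets up the order. Section 3 proves the criterion, together with an error bound and uniqueness. Section 4 treats the convergence ball, and Section 5 specializes the function $L$.

## 2. PRELIMINARIES

We write $\mathbf B(c,r)$ and $\overline{\mathbf B(c,r)}$ for the open and closed balls, and regard complex spaces as real ones. Throughout, $L:[0,r]\to(0,\infty)$ is continuous, nondecreasing and convex, with $\int_0^rL(u)\,du=1$. This includes every $L$ admitted in [15], where $L(0)>0$ and $L'$ is positive and nondecreasing. Put

$$
\Lambda(t)=\int_0^tL(u)\,du,\qquad b=\int_0^r uL(u)\,du .
$$

**Definition 2.1.** The operator $f$ satisfies *condition (H) at $c$* if it is twice Fréchet differentiable on $\mathbf B(c,r)$, the operator $f'(c)$ is invertible,

$$
(2.1)\qquad \|f'(c)^{-1}f''(c)\|\le L(0),
$$

and, whenever $\|x-c\|+\|x'-x\|<r$,

$$
(2.2)\qquad \|f'(c)^{-1}(f''(x')-f''(x))\|\le L(\|x-c\|+\|x'-x\|)-L(\|x-c\|).
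$$

Inequality (2.2) is the radius Lipschitz condition with $L$-average of [15]. It implies that $f''$ is continuous.

For the rest of this section assume (H) at $c$. Replacing $f$ by $x\mapsto-f'(c)^{-1}f(c+x)$ preserves (H) and merely translates the iterates (1.1). We therefore normalize so that

$$
(2.3)\qquad c=0,\qquad F=E,\qquad f'(0)=-I .
$$

With $\beta=\|f(0)\|$, the majorizing function is

$$
h(t)=\beta-t+\int_0^t(t-u)L(u)\,du,\qquad 0\le t\le r .
$$

It satisfies $h'=\Lambda-1<0$ on $[0,r)$, $h''=L$, $h(0)=\beta$ and $h(r)=\beta-b$. So if $\beta\le b$, then $h$ has exactly one zero $t^*$ in $[0,r]$, and $t^*<r$ precisely when $\beta<b$.

Give $E\times\mathbb R$ the maximum norm and the order

$$
(x,t)\preceq(x',t')\iff\|x'-x\|\le t'-t .
$$

The elements $U\succeq0$ form a closed convex cone. Hence inequalities can be added, multiplied by nonnegative numbers, integrated and passed to the limit. On the convex set $D=\{(x,t):\|x\|\le t<r\}$ define

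$$
\Phi(x,t)=(f(x),h(t)).
$$

Derivatives of $\Phi$ are taken componentwise. Note that $\Phi(0)\succeq0$ and $\Phi'(0)=-I$.

**Lemma 2.1.** *If $P\preceq Q$ in $D$ and $U,V\succeq0$, then*

$$
0\preceq\Phi''(P)(U,V)\preceq\Phi''(Q)(U,V).
$$

*Proof.* Write $P=(x,t)$, $Q=(x',t')$ and $d=\|x'-x\|$. Since $L$ is convex and nondecreasing, (2.2) gives

$$
\|f''(x')-f''(x)\|\le L(\|x\|+d)-L(\|x\|)\le L(t+d)-L(t)\le L(t')-L(t).
$$

For $U=(\xi,\lambda)$ and $V=(\eta,\mu)$ we have $\Phi''(P)(U,V)=(f''(x)(\xi,\eta),\,L(t)\lambda\mu)$, with $\|\xi\|\le\lambda$ and $\|\eta\|\le\mu$. This proves the second inequality. Applied to $0\preceq P$, it also gives the first, because $\Phi''(0)(U,V)\succeq0$ by (2.1). ∎

**Lemma 2.2.** *Let $P=(x,t)\preceq Q$ in $D$, and let $U\succeq0$.*

(i) $\Phi'(P)U\preceq\Phi'(Q)U$.

(ii) $\|I+f'(x)\|\le\Lambda(t)$, *the operator* $\Gamma(P)=-\Phi'(P)^{-1}$ *exists, and* $\Gamma(P)U\succeq0$.

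(iii) *If $Y\in D$ and $Y\preceq(P+Q)/2$, then* $\Phi(Q)\succeq\Phi(P)+\Phi'(Y)(Q-P)$.

*Proof.* (i) The difference is $\int_0^1\Phi''(P+\tau(Q-P))(Q-P,U)\,d\tau\succeq0$.

(ii) By (i), the operator $A=I+\Phi'(P)=\Phi'(P)-\Phi'(0)$ maps the cone into itself. Applying it to $(\xi,\|\xi\|)$ gives $\|I+f'(x)\|\le1+h'(t)=\Lambda(t)$. Thus $\|A\|=\Lambda(t)<1$, and $\Gamma(P)=\sum_{k\ge0}A^k$ also maps the cone into itself.

(iii) Put $C=(P+Q)/2$ and $V=(Q-P)/2\succeq0$. Subtracting the Taylor formulas for $\Phi(C+V)$ and $\Phi(C-V)$, and using Lemma 2.1, we get

$$
\Phi(Q)-\Phi(P)-\Phi'(C)(Q-P)=\int_0^1(1-\tau)\big[\Phi''(C+\tau V)-\Phi''(C-\tau V)\big](V,V)\,d\tau\succeq0 .
$$

Finally, $\Phi'(C)(Q-P)\succeq\Phi'(Y)(Q-P)$ by (i). ∎

The next lemma will keep the iterates in $D$.

**Lemma 2.3.** *If $\beta\le b$, $0\le t<r$ and $0\le s<(t+r)/2$, then $t-h'(s)^{-1}h(t)<r$.*

*Proof.* As $h'$ is convex, its mean over $[t,r]$ is at least its value at the midpoint. As $h'$ is also strictly increasing,

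$$
0\ge h(r)\ge h(t)+h'\big(\tfrac{t+r}2\big)(r-t)>h(t)+h'(s)(r-t).
$$

Divide by $-h'(s)>0$. ∎

## 3. THE CONVERGENCE CRITERION

**Theorem 3.1.** *Let $f$ be continuous on $\overline{\mathbf B(x_0,r)}$ and satisfy (H) at $x_0$. Suppose that*

$$
\beta=\|f'(x_0)^{-1}f(x_0)\|\le b .
$$

*Then the iterates (1.1) are well defined and lie in $\mathbf B(x_0,r)$, and $\{x_n\}$ converges to a zero $x^*$ of $f$. Moreover,*

$$
\|x^*-x_n\|\le t^*-t_n,\qquad n=0,1,\dots,
$$

*where $\{t_n\}$ is the King–Werner sequence of $h$ starting at $0$. The point $x^*$ is the only zero of $f$ in $\overline{\mathbf B(x_0,r)}$.*

*Proof.* Normalize as in (2.3), and apply (1.1) to $\Phi$ with $X_0=Y_0=Z_0=0$:

$$
X_{n+1}=X_n+\Gamma(Y_n)\Phi(X_n),\quad Z_{n+1}=X_{n+1}+\Gamma(Y_n)\Phi(X_{n+1}),\quad Y_{n+1}=\tfrac12(X_{n+1}+Z_{n+1}).
$$

In $X_n=(x_n,t_n)$, $Y_n=(y_n,s_n)$ and $Z_n=(z_n,w_n)$, the first coordinates are the iterates for $f$ and the second are those for $h$. We claim that, for every $n$,

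$$
(3.1)\qquad X_n\preceq Z_n\ \text{ in }D,\qquad M_n:=\Phi(X_n)+\Phi'(Y_n)(Z_n-X_n)\succeq0 .
$$

Here $M_n$ is the midpoint-rule approximation to $\Phi(Z_n)$.

For $n=0$ the claim is just $\Phi(0)\succeq0$. Assume it for $n$. Then $Y_n\in D$, and Lemma 2.2(ii) gives $X_{n+1}-Z_n=\Gamma(Y_n)M_n\succeq0$. Hence

$$
(3.2)\qquad X_n\preceq Y_n\preceq Z_n\preceq X_{n+1}.
$$

Since $s_n=(t_n+w_n)/2<(t_n+r)/2$, Lemma 2.3 gives $t_{n+1}<r$, so $X_{n+1}\in D$. By (3.2) we have $Y_n\preceq(X_n+X_{n+1})/2$, and Lemma 2.2(iii) yields

$$
\Phi(X_{n+1})\succeq\Phi(X_n)+\Phi'(Y_n)(X_{n+1}-X_n)=0 .
$$

Therefore $Z_{n+1}-X_{n+1}=\Gamma(Y_n)\Phi(X_{n+1})\succeq0$. Since $s_n<(t_{n+1}+r)/2$, Lemma 2.3 gives $w_{n+1}<r$, so $Z_{n+1}\in D$. Finally $Y_n\preceq X_{n+1}\preceq Y_{n+1}$, and by Lemma 2.2(i)

$$
M_{n+1}=\big[\Phi'(Y_{n+1})-\Phi'(Y_n)\big](Z_{n+1}-X_{n+1})\succeq0 .
$$

This proves (3.1), and with it (3.2), for all $n$.

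By (3.2), the sequence $t_n<r$ is nondecreasing and $\|x_m-x_n\|\le t_m-t_n$ for $m\ge n$. So $X_n$ converges to some $(x^*,\bar t)$, with $\|x^*-x_n\|\le\bar t-t_n$. Since $\|\Phi'(Y_n)\|\le2$ by Lemma 2.2(ii),

$$
\Phi(X_n)=-\Phi'(Y_n)(X_{n+1}-X_n)\to0 .
$$

Thus $f(x^*)=0$ and $h(\bar t)=0$, so $\bar t=t^*$. This proves convergence and the error bound.

For uniqueness we use the classical comparison with successive approximations. The map $G=I+\Phi$ preserves the order on $D$, because $G'(P)$ maps the cone into itself. It does so on $\overline D$ as well: replace $P,Q$ by $\lambda P,\lambda Q$ and let $\lambda\uparrow1$.

Let $f(a)=0$ with $\|a\|\le r$, and put $R=(a,r)$. Then $0\preceq G(0)\preceq G(R)\preceq R$, since $h(r)\le0$. By iteration, $G^k(0)=(u_k,\sigma_k)$ increases, $G^k(R)=(a,\tau_k)$ decreases, and $G^k(0)\preceq G^k(R)$. The limits of $\sigma_k$ and $\tau_k$ are zeros of $h$ in $[0,r]$, so both equal $t^*$. Hence $\|a-u_k\|\le\tau_k-\sigma_k\to0$. As $u_k$ does not depend on $a$, the zero is unique. ∎

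**Remark 3.1.** Theorem 3.1 contains [15, Theorem 3.1]. If $\beta<b$, then $\|x^*-x_0\|\le t^*<r$. If $\beta=b$, the ball containing $x^*$ must be read as closed, in [15] too; see Example 5.1.

## 4. THE CONVERGENCE BALL

For $0\le t<r$ put

$$
\kappa(t)=\frac{\Lambda(t)+\int_0^1\Lambda(\tau t)\,d\tau}{1-\Lambda(t)}
=\frac{t\int_0^1(2-u)L(tu)\,du}{1-\Lambda(t)} .
$$

This function is continuous and increases strictly from $0$ to $\infty$. Let $\rho\in(0,r)$ be the solution of $\kappa(\rho)=1$. The next proof uses the standard center Lipschitz estimate from the local theory of Newton's method (compare [12]).

**Theorem 4.1.** *Let $f(x^*)=0$, let $f$ be continuously differentiable on $\mathbf B(x^*,r)$ with $f'(x^*)$ invertible, and suppose that*

$$
(4.1)\qquad\|f'(x^*)^{-1}f'(x)-I\|\le\Lambda(\|x-x^*\|),\qquad x\in\mathbf B(x^*,r).
$$

*Condition (4.1) holds in particular if $f$ satisfies (H) at $x^*$. Then, for every $x_0\in\mathbf B(x^*,\rho)$, the iterates (1.1) are well defined and*

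$$
\|x_n-x^*\|\le q^n\|x_0-x^*\|,\qquad q=\kappa(\|x_0-x^*\|)<1 .
$$

*Proof.* Normalize as in (2.3) with $c=x^*$. That (H) implies (4.1) is Lemma 2.2(ii) with $t=\|x\|$.

Now let $t=\|x_0\|$ and $\|x\|,\|y\|\le t$. By (4.1) and the Neumann series, $f'(y)$ is invertible with $\|f'(y)^{-1}\|\le(1-\Lambda(t))^{-1}$. Also $\|f'(y)-f'(\tau x)\|\le\Lambda(t)+\Lambda(\tau t)$ for $0\le\tau\le1$. Consequently

$$
\|x-f'(y)^{-1}f(x)\|=\Big\|f'(y)^{-1}\int_0^1[f'(y)-f'(\tau x)]x\,d\tau\Big\|\le q\|x\| .
$$

Thus $\|x_n\|,\|y_n\|\le t$ implies $\|x_{n+1}\|\le q\|x_n\|$ and $\|z_{n+1}\|\le q\|x_{n+1}\|$. In particular $\|x_{n+1}\|,\|y_{n+1}\|\le t$, and induction finishes the proof. ∎

**Remark 4.1.** In [15, Theorem 4.1], the function $L$ is given and nondecreasing on a sufficiently long interval, and the radius $r_0$ solves $p(r_0)=1$, where

$$
p(t)=\frac{t\int_0^1\big[uL(tu)+2(1-u)L(t(2u+1))\big]\,du}{1-\Lambda(t)} .
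$$

Replacing $L(t(2u+1))$ by $L(tu)$ turns $p$ into $\kappa$. Hence $\kappa\le p$ and $\rho\ge r_0$, so Theorem 4.1 contains that result. If $L$ is strictly increasing, as in [15], then $\rho>r_0$.

## 5. COROLLARIES FOR SPECIAL FUNCTIONS $L$

**Example 5.1.** Let $L(u)=\gamma+Ku$ with $\gamma>0$ and $K\ge0$. Condition (2.2) holds when $f'(c)^{-1}f''$ is $K$-Lipschitz, and

$$
r=\frac2{\gamma+\sqrt{\gamma^2+2K}},\qquad
b=\frac{2(\gamma+2\sqrt{\gamma^2+2K})}{3(\gamma+\sqrt{\gamma^2+2K})^2}.
$$

The equation $\kappa(\rho)=1$ becomes $7K\rho^2+15\gamma\rho=6$. The real function $f(x)=b-x+\gamma x^2/2+Kx^3/6$, with $x_0=0$, satisfies the hypotheses of Theorem 3.1 with $\beta=b$. Its only zero in $[-r,r]$ is the endpoint $r$.

**Example 5.2.** Let $L(u)=2\gamma/(1-\gamma u)^3$ with $\gamma>0$. Then

$$
r=\frac{1-1/\sqrt2}{\gamma},\qquad b=\frac{3-2\sqrt2}{\gamma}.
$$

With $v=(1-\gamma\rho)^{-1}$, the equation $\kappa(\rho)=1$ becomes $2v^2+v=4$.

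For these two functions, Theorem 3.1 gives the criteria of [13] and [5] in the form stated in [15, Corollaries 5.1 and 5.3]. Theorem 4.1 gives the following.

**Corollary 5.1.** *Suppose that $f(x^*)=0$ and that $f$ satisfies (H) at $x^*$. Then (1.1) converges to $x^*$ from every point of $\mathbf B(x^*,\rho)$, where*

$$
\rho=\frac{12}{15\gamma+\sqrt{225\gamma^2+168K}}\quad\text{for }L\text{ as in Example 5.1},
$$

$$
\rho=\frac{7-\sqrt{33}}{8\gamma}\approx\frac{0.157}{\gamma}\quad\text{for }L\text{ as in Example 5.2}.
$$

**Remark 5.1.** The corresponding radii in [15] are $12/\big(15\gamma+\sqrt{225\gamma^2+360K}\big)$ and approximately $0.126/\gamma$. We do not claim that $\rho$ is optimal.
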